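# The Cost of Exact Incremental Induction of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental algorithm is ID3-compatible if, after every training instance, it holds the tree that ID3 would build from scratch. This paper studies the cost of compatibility for $n$ independent, identically distributed instances with $d$ binary attributes, two classes and no limit on depth. For ordinary ID3, the randomized Strong Exponential Time Hypothesis excludes expected total time $n^{2-\delta}2^{d^{o(1)}}$ for every $\delta>0$. Rebuilding after every instance is therefore essentially optimal in its dependence on $n$. A stopping rule changes the answer. Suppose that a node is split only when its total information gain exceeds a suitable threshold $d^{\Theta(\log d)}$, and that the conditional class probabilities are bounded away from 0 and 1. Then a simple method is compatible in expected total time $n\,d^{O(\log d)}$, for every distribution of the attributes.

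**Keywords:** Incremental algorithm, decision tree induction, stopping rule, conditional lower bound

## 1. Introduction

A decision tree classifies an instance by a sequence of attribute tests, each chosen according to the earlier answers. ID3 (Quinlan, 1986) and CART (Breiman et al., 1984) grow such a tree from the top. They install the test with the highest score, divide the training instances, and repeat on each part.

When instances arrive one at a time, one would rather revise the tree than rebuild it. ID5R (Utgoff, 1989) and ITI (Utgoff et al., 1997) do so while reproducing the batch tree exactly. One of the goals of ITI is an update cost independent of the number of instances. Kalles and Morris (1996) accelerated this approach by converting the margin between the two best attributes into a number of steps during which the choice cannot change. They observed that this does not improve the worst case, and that nearly tied attributes may keep exchanging places throughout learning. They left open the effect of such ties when the exact tree is required at every step.

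Later guarantees were obtained by relaxing that requirement. Hoeffding trees (Domingos and Hulten, 2000) approximate the batch tree, and Tatti (2025) maintains an approximately best split on sparse data. Bressan et al. (2023) and Bressan and Sozio (2024) maintain whole trees with approximately best splits, in polylogarithmic time per attribute and update. Bressan et al. leave the exact problem unresolved, again because of near ties. Exact revision has also been pursued for deleting data from forests (Brophy and Lowd, 2021; Schelter et al., 2021; Wang et al., 2025).

This paper concerns exact compatibility on independent instances, with binary attributes and two classes. One might expect near ties to be expensive only when an adversary orders the data. The main result shows otherwise: a chain of ties can turn sampling fluctuations into almost $n$ different hard computations. Under a standard complexity hypothesis, ordinary ID3 and CART therefore need nearly quadratic total time. The second result shows that, when the labels are noisy, a stopping threshold that does not grow with $n$ makes the expected total time for ID3 linear in $n$ and quasi-polynomial in $d$.

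## 2. Overview of the problem

An instance has $d\ge2$ binary attributes and is positive or negative. Instances are drawn independently from a distribution $\mu$. Call $\mu$ *$\eta$-noisy* if, given any attribute vector, each class has probability at least $\eta$. Nothing is assumed about the distribution of the attributes.

A *cell* is a subcube of $\{0,1\}^d$, and an attribute divides it into two *sides*. The *excess* of a set of instances is the number of positives minus the number of negatives. For a set of size $m$ and excess $e$, put $F(m,e)=m\,\varphi(e/m)$, with $F(0,0)=0$, where

$$\varphi(x)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

Suppose that a cell has size $N$ and excess $W$, and that one side of attribute $A$ has size $m$ and excess $e$. The *gain* of $A$ is

$$G(A)=F(m,e)+F(N-m,W-e)-F(N,W).\tag{1}$$

This is $N$ times the usual information gain. Taking $\varphi(x)=x^2/2$ gives the Gini criterion.

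The batch algorithm selects the attribute of largest gain, breaking ties by index. It makes a leaf, with the majority label, if that gain is at most a threshold $\tau$ or if the depth has reached $h$, where $1\le h\le d$. Ordinary induction has $\tau=0$ and $h=d$. For information gain, $2G$ is the likelihood-ratio statistic, so a positive $\tau$ is a significance test of the kind used by Quinlan (1986). Let $T_j$ be the tree built from the first $j$ instances.

The randomized Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi, 2001) is the following. For every $\epsilon>0$ there is a clause width for which no bounded-error algorithm decides satisfiability on $V$ variables in time $O(2^{(1-\epsilon)V})$.

**THEOREM 1** *Assume SETH. Fix $\delta>0$, $0\le\eta<1/2$ and a threshold function $0\le\tau(d)\le d^{1/12}$. Let $h=d$, and use information gain or the Gini criterion. No algorithm does the following in expected time $n^{2-\delta}2^{d^{o(1)}}$ for every $\eta$-noisy $\mu$: given a point $x^*$ and $n$ independent instances, output the labels $T_1(x^*),\dots,T_n(x^*)$, all correct with probability at least $2/3$.*

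Here the algorithm may see the whole sequence in advance and need not store a tree.

**THEOREM 2** *There is an absolute constant $c$ with the following property. Use information gain, let $\mu$ be $\eta$-noisy with $\eta>0$, and let $\tau\ge(d/\eta)^{c\log 2h}$. Then the algorithm of Table 1 holds $T_j$ after every instance $j$. Its expected time on $n$ independent instances is at most $n\,(d/\eta)^{c\log 2h}$, counting a comparison of gains as one step.*¹

For comparison, rebuilding takes $O(n^2d^2)$ time in all, and keeping counts for every cell takes $n\,2^{O(d)}$.

In both proofs, instances arrive at the times of a Poisson process of rate 1. Counts in disjoint regions or time intervals are then independent. Two standard facts are used.

- A Poisson variable of mean $m$ takes no value with probability above $m^{-1/2}$.
- A Poisson counting process with final mean $m$ ever deviates from its mean by more than $a$ with probability at most $2\exp(-a^2/(2m+a))$. This is Bernstein's maximal inequality.

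Further notation is local to each of the next two sections.

## 3. Theoretical analysis of small thresholds

The plan is to make one branch of the tree measure two sampling fluctuations precisely. The measurements are hashed to half of a truth assignment, and the branch then tests whether that half can be completed. Splitting the variables in halves is the device of Williams (2005). Simulating circuits by a greedy process is familiar from P-completeness proofs (Greenlaw et al., 1995), and the measurement is a form of stochastic approximation (Robbins and Monro, 1951).

Take a formula of bounded clause width with $2v$ variables and $c$ distinct clauses. Assume $\delta<1$, and put

$$\gamma=\delta/8,\qquad n=\lceil2^{v/(1-2\gamma)}\rceil,\qquad k=(c+v)^2,\qquad\rho=1-2\eta,\qquad r^*=\lceil\log_2\sqrt n\,\rceil.$$

Thus $k$ is polylogarithmic in $n$. Asymptotic notation refers to $v\to\infty$.

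The distribution is a mixture of *blocks*. A block of *weight* $w$ has probability $wk/n$. It is *positive*, *negative* or *neutral* according as its instances are positive with probability $1-\eta$, $\eta$ or $1/2$. The *signed weight* of a set of blocks is its positive weight minus its negative weight. The set is *pure* if its blocks are all positive or all negative.

An attribute is specified by the set of blocks on which it equals 1. We follow the branch on which every test has value 0. An attribute selected there is said to *fire*, and this removes its blocks from the current cell.

There are three kinds of neutral block:

- a block of weight 1 for each assignment $\beta$ to the last $v$ variables;
- a *spacer* of probability $n^{-\gamma}$;
- a *ballast*, which belongs to no attribute and takes the remaining probability, $1-o(1)$.

All other blocks belong to components of the following four types.

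**Rules.** A *signal* consists of a *key* of weight 1 and a body of weight 5, with the same sign. It is *on* once its key is removed. A *rule* has at most two premises of one sign and a conclusion of the other sign. Its attribute consists of the keys of the premises and the whole conclusion.

We shall see that a rule turns on its conclusion when all its premises are on. One-premise rules change signs where necessary. With one signal for each value of each wire, rules can thus evaluate any Boolean circuit.

**Amplifiers.** An amplifier of length $r$ has a trigger signal $Z_0$ and layers $Z_1,\dots,Z_r$, with signs alternating from $Z_0$ onward. Layer $Z_i$ consists of two blocks of weight $6\cdot2^{i-1}$. Each of these blocks, together with $Z_{i-1}$, forms an attribute.

A final attribute, the *eraser*, consists of $Z_r$, a block $Z'$ of the same weight and opposite sign, and a *target* set of neutral blocks. The target is empty unless $r=r^*$. The signed weight of $Z_1,\dots,Z_r,Z'$ is $\pm2^{r+1}+O(1)$, and the sign can be chosen through the sign of $Z_0$.

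**Sensors.** A sensor has a positive block $X$ and a negative block $Y$, each of weight 4.5. It has two start signals with keys $s^+,s^-$, and two outcome keys $o^+,o^-$ that can serve as premises. Superscripts denote signs. Its attributes are

$$X\cup s^-,\qquad Y\cup s^+,\qquad X\cup Y\cup o^-,\qquad X\cup Y\cup o^+.$$

The sensor *fires* when one of the first two attributes does. Its *reading* is $X$ or $Y$ accordingly.

**Outputs.** Attribute $O^-$ is a negative block of weight 3.9. Attribute $O^+$ consists of a positive block of weight 4.2 and all the $\beta$-blocks. The point $x^*$ has $O^+=O^-=1$ and all other attributes 0.

The sensors are arranged in two consecutive *searches*. A search has one phase for each $r$ from $r^*$ down to $\lceil8\log_2k\rceil$, and a phase has $33k^{10}$ sensors. Rules without premises start the first sensor, and either outcome of a sensor starts the next.

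Each sensor in phase $r$ has two amplifiers of length $r$, with opposite signs and empty targets. Reading $X$ triggers the one whose removal raises the excess of the cell, and reading $Y$ triggers the other. This wiring takes $O(1)$ signals per sensor. Either outcome of the last sensor of the first search also triggers an amplifier whose target is the spacer.

Either outcome of the very last sensor turns on a signal *done*. Rules with this premise set the inputs of a circuit. These inputs are the string $b$ of all readings and the coefficients of an affine map $\psi$ over $GF(2)$ from such strings to $\{0,1\}^v$. Only these rules depend on $\psi$; the blocks do not.

The circuit treats $\psi(b)$ as an assignment to the first $v$ variables. Say that a half-assignment *satisfies* a clause if it makes one of its literals true. For each clause not satisfied by $\psi(b)$, the circuit triggers an amplifier whose target is the set of $\beta$ that do not satisfy the clause either. Altogether $d=O(k^{11})$, so $\tau=o(k)$.

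Let $\xi_j$ be the sign of $F(X)-F(Y)$ for the instances in the blocks of sensor $j$. Put $a=k^{-3}$ and $R=k^7$. Call the stream *regular* if the following hold at every integer time $t\in[n/2,n]$.

1. For each set listed below, both class counts are within $k^{0.3}\sqrt m$ of their means, where $m$ is the expected size of the set. The sets are the single blocks, the sets of all $\beta$ satisfying a given collection of clauses, and the parts of those sets that fail one further clause.
2. Any $R$ consecutive sensors include at least $(1/2+a/4)R$ with $\xi_j\ge0$, and at least as many with $\xi_j\le0$.

The stream is regular with probability $1-o(1)$. Condition 1 involves $2^cn^{O(1)}$ sets and times, each failing with probability $\exp(-\Omega(k^{0.6}))$. For condition 2, the $\xi_j$ are independent and symmetric. With probability at least $1/2$, the pair of class counts of $X$ is one of $(10k+1)^2$ values. By Cauchy–Schwarz, the counts of $Y$ mirror those of $X$ with probability at least $a$, and then $\xi_j=0$. Hoeffding's inequality bounds each failure probability by $e^{-k/8}$.

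In Lemmas 1–3 the stream is regular and $t\in[n/2,n]$ is an integer. Put $u=kt/n$, and call $G(A)/(u\varphi(\rho))$ the *level* of $A$.

**LEMMA 1** *Before an output fires, let the surviving blocks of an attribute have weight $m>0$ and signed weight $e$. Up to a factor $1+o(1)$ and an additive $o(1)$, its level lies between $e^2/(2m)$ and $e^2/m$, and equals $m$ if these blocks are pure.*

**Proof:** The ballast gives $N\ge n/3$. The non-neutral blocks hold $k^{O(1)}\sqrt n$ instances in all, so regularity gives $|W|\le k^{O(1)}\sqrt n$. The attribute consists of $O(1)$ of the listed sets. Its size is therefore $m'=mu(1+o(1))\le2n^{1-\gamma}$, and its excess is $e'=u(\rho e+o(\sqrt m))$.

At a point of small ratio $x$, the partial derivatives of $F$ in size and excess are $O(x^2)$ and $x+O(|x|^3)$. Hence (1) gives

$$G=F(m',e')-\frac{e'W}N+O\!\left(\frac{e'^2}N+\frac{m'W^2}{N^2}\right).\tag{2}$$

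The function $\varphi(x)/x^2$ is continuous, nondecreasing in $|x|$, and lies in $[1/2,1]$. Since $m'=o(N)$ and $m'W^2/N^2=o(1)$, it follows that $G=(1+o(1))F(m',e')+o(1)$. Finally,

$$F(m',e')=\frac{e'^2}{m'}\cdot\frac{\varphi(x)}{x^2},\qquad x=e'/m'.$$

Here $|x|\le\rho+o(1)$, with $|x|=\rho+o(1)$ in the pure case. ■

**LEMMA 2** *The sensors fire in order, each in a cell determined by the earlier readings. The string of readings $b(t)$ does not depend on $\psi$. The tree labels $x^*$ negative exactly when $\psi(b(t))$ extends to a satisfying assignment.*

**Proof:** We use induction on the firings and omit the $o(1)$ terms. The level of $O^-$ is 3.9 and that of $O^+$ is at most 4.2. So the branch does not stop before an output fires, and until then no attribute of level at most 3.6 fires.

A rule with all premises on and its conclusion off has level 6. With its conclusion off and a premise off, it has level at most $25/7<3.6$. With its conclusion on, it has level at most 2.

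The attributes of an untriggered amplifier have signed weight 0, and hence level 0. After the trigger, consider the first layer with a surviving block. That block gives a pure attribute of level at least 6. If no layer survives, an eraser that has not fired has level at least 6 when its target is empty, and $\Omega(n^\gamma)$ otherwise. So some attribute of the amplifier has level at least 6 until all its blocks and its target are gone. It removes nothing else.

The attributes of an unstarted sensor have level below 2.3. Once it is started, its first two attributes have level 4.5. Thus all pending rules and amplifiers finish first, and then the sensor fires. If it reads $X$, its third attribute has level 5.5 and fires next, removing $Y$ and $o^-$. The fourth is left with level 1. Reading $Y$ is symmetric. This proves the first two assertions, since no rule depending on $\psi$ fires before *done*.

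After the circuit and its amplifiers finish, the surviving $\beta$ are exactly the satisfying completions of $\psi(b(t))$. If there is none, $O^+$ has level 4.2 and fires. Otherwise its level is at most $4.2^2/5.2<3.4$, and $O^-$ fires. In either case $x^*$ enters a node containing a single block. That node is a leaf, labelled with the sign of the block. ■

**LEMMA 3** *When the last sensor of either search fires, the cell has $|W|\le k^{17}$.*

**Proof:** Apply (2) to a sensor that is about to fire. If $e_X,e_Y$ are the excesses of its blocks, the difference between the two gains is

$$F(X)-F(Y)-(e_X-e_Y)\frac WN+O\!\left(\frac{k^2}N+\frac{kW^2}{N^2}\right).$$

We have $e_X-e_Y\ge\rho k$, so the linear term dominates the error when $|W|\ge k^2$. Thus the reading is $X$ if $W\le-k^2$ and $\xi_j\ge0$. It is $Y$ if $W\ge k^2$ and $\xi_j\le0$.

Observe $W$ at the successive sensors of phase $r$, and put $S=\rho u2^{r+1}$. By regularity, each step changes $W$ by $\pm S$ with relative error $O(2^{-r/2})=O(k^{-4})\le a/4$. Call $W$ *central* if $|W|\le2S$. Consecutive noncentral values have the same sign. By condition 2, any $R$ consecutive steps from noncentral values move $W$ a net distance of at least $aRS/4$ in the direction of zero.

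Suppose that the phase starts with $|W|\le8RS$. Then $W$ is central within $32R/a$ steps, and the phase has $33R/a$ steps. A later excursion starts with $|W|\le4S$. Each complete group of $R$ steps of it moves toward zero, and an incomplete group adds at most $2RS$. So $|W|\le4RS$ from then until the phase ends. This is the starting condition for the next phase, whose step is $S/2$.

Each search starts with $|W|=O(k^2\sqrt n)\le8RS$. For the first search, this holds because the paired amplifiers cancel in expectation and there are only $c+1$ others. The second starts from the end of the first, after the removal of the spacer, two amplifiers and $O(1)$ small blocks. In the last phase, $4RS=O(k^{16})$. ■

**LEMMA 4** *With probability $1-o(1)$, the string $b(t)$ takes at least $n^{1-\gamma}$ values at the integer times in $[n/2,n]$.*

**Proof:** Fix a string $b$. It determines the sets of blocks $C_1\supset C_2$ that survive at the two moments in Lemma 3. Let $V(t)$ be the pair of excesses in $C_1\setminus C_2$ and in $C_2$. This is a random walk with independent coordinates. In a regular stream, $b(t)=b$ implies that $V(t)$ lies in the box $[-2k^{17},2k^{17}]^2$.

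The first region contains the spacer and the second contains the ballast. Over a time $g$, the two increments therefore include independent Poisson terms with means at least $gn^{-\gamma}/2$ and $g/4$. From any state, the walk is in the box $g$ steps later with probability $O(k^{34}n^{\gamma/2}/g)$. The expected number of further visits up to time $n$ is thus at most an integer $E=O(k^{34}n^{\gamma/2}\log n)$.

By Markov's inequality and the strong Markov property, more than $2Ej$ visits occur with probability at most $2^{-j}$. Take $j$ to be the number of sensors plus $\lceil\log_2n\rceil$, and sum over $b$. With probability $1-o(1)$, no string occurs more than $k^{O(1)}n^{\gamma/2}$ times. ■

**Proof of Theorem 1:** Suppose that such an algorithm exists. Choose $\psi$ uniformly. Generate $2n$ instances, and the Poisson numbers of arrivals by each integer time up to $n$. This takes time $n\,k^{O(1)}$, with total variation error $o(1)$. With probability $1-o(1)$, at most $2n$ instances arrive by time $n$.

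Run the algorithm for at most 20 times its expected time bound. Accept if it labels $x^*$ negative at some integer time in $[n/2,n]$.

If the formula is unsatisfiable, Lemma 2 shows that all these labels are positive in a regular stream. If it is satisfiable, fix the first half of a solution. The values of $\psi$ on distinct strings are uniform and pairwise independent, and the strings $b(t)$ do not depend on $\psi$. By Lemma 4 and Chebyshev's inequality, that half is missed with probability at most $2^v/n^{1-\gamma}+o(1)=o(1)$.

The answer is therefore correct with probability at least $2/3-1/20-o(1)>0.6$. Since $d=v^{O(1)}$, the running time is $2^{2v\theta+o(v)}$, where $\theta=(1-\delta/2)/(1-\delta/4)<1$. This exponent does not depend on the clause width, which contradicts SETH. ■

## 4. Description and theoretical analysis of the method

A sensor measures the whole cell while discarding only a few instances. Under the assumptions of Theorem 2 this is impossible. When the tree chooses between overlapping cells, the smaller choice discards instances whose randomness affects the comparison. Successive nodes discard disjoint sets, so long chains of such ties are rare. We use this to bound the total size of all nodes that *ever* occur. An algorithm can then afford to keep them all.

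Put $D=d/\eta\ge4$. Write $x\lesssim y$ if $x\le D^{O(1)}y$, and $x\asymp y$ if also $y\lesssim x$. Set

$$M=12d^2,\qquad q=\frac1{2d^3},\qquad\kappa=D^{-c_1},\qquad K=D^{c_2},\qquad\Lambda=D^{c_3},\qquad L=\lfloor\log_2h\rfloor+1.$$

The absolute constants $c_1,c_2,c_3$ are chosen sufficiently large, in that order. The exponents hidden in $\lesssim$ never depend on them. Assume $\tau\ge\Lambda^{8L}$.

A *path* $P$ is a sequence of at most $h$ steps $C_0\supset C_1\supset\cdots$, starting from the whole space. Each step specifies an attribute and one of its sides. The *mass* $\mu(P)$ is the probability of the last cell. There are at most $(2d)^{d+1}$ paths. Two attributes divide a cell into four *quadrants*, so a cell has at most $2d^2$ quadrants.

Put $\varepsilon_i=\Lambda^{-i}$ for $0\le i\le L$, and fix a *period* $J=[s,(1+\varepsilon_L^2)s]$ with $s\ge1$. We view it from the earlier times $s_i=(1-\varepsilon_i^2)s$. Write $N_t$ for the sample at time $t$, and put $\lambda(\cdot)=s\mu(\cdot)$.

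A sample $\nu$ is *$i$-plausible* if there is a time $t'\in J$ such that

$$|\nu(Z)-N_{s_j}(Z)-(t'-s_j)\mu(Z)|\le M\bigl(\varepsilon_j\sqrt{\lambda(Z)}+1\bigr)\tag{3}$$

for every $j\le i$ and every $Z$ consisting of a cell and a class. Let $\mathcal G$ be the event that $N_t$ is $L$-plausible, with $t'=t$, for all $t\in J$. Bernstein's inequality gives

$$\Pr(\text{not }\mathcal G)\le4\cdot3^d(L+1)e^{-M/2}\le(2d)^{-2(d+1)}.\tag{4}$$

A quadrant $Q$ is *$i$-thin* if $\varepsilon_i^2\lambda(Q)<1$, and *$i$-thick* otherwise. Let $U_i(P)$ be the union of the $i$-thin quadrants of the cells split along $P$. Then $\varepsilon_i^2\lambda(U_i(P))\le2d^3$.

Fix $t\in J$. An attribute is an *$i$-candidate* at a cell $C$ if it is selected there, with gain above $\tau$, in some $i$-plausible sample having the same class counts as $N_t$ in every $i$-thin quadrant of $C$. A path is an $i$-candidate if the attribute of each step is one. Every $(i+1)$-candidate is an $i$-candidate. On $\mathcal G$, all paths of the actual tree are $L$-candidates.

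A step from $C$ to a side $S$ of an $i$-candidate $A$ is *$i$-covered* if another $i$-candidate $B$ has a side $S'$ with

$$\mu(S')\ge\mu(S)\qquad\text{and}\qquad\mu(S\cap S')\ge q\,\mu(C).$$

**LEMMA 5** *The $i$-candidate paths with exactly $r$ steps that are $i$-covered have total mass at most $5d^{2r+1}$.*

**Proof:** Two uncovered sides at $C$ overlap in mass at most $q\mu(C)$. By inclusion–exclusion, their total mass is at most $(1+2d^2q)\mu(C)=(1+1/d)\mu(C)$. The covered sides have total mass at most $d\mu(C)$. There are at most $(d+1)d^r$ choices for the length and the covered positions. Each choice contributes at most $(1+1/d)^dd^r$. ■

Call the step from $C$ to the side $S$ of $A$ *$i$-fragile* if some attribute $B$ and some $i$-thick quadrant $Q\subset C\setminus S$ of $A$ and $B$ have the following property. The difference $\Delta=G(A)-G(B)$ takes both positive and negative values as the positive count of $Q$ ranges over the nonnegative reals within $K\varepsilon_i\sqrt{\lambda(Q)}$ of its value in $N_t$.

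**LEMMA 6** *If $i\ge1$ and $N_t$ is $i$-plausible, every $i$-covered step is $i$-fragile.*

**Proof:** Write $\varepsilon=\varepsilon_i$ and $N=N_t$, and let the side $S'$ of $B$ cover the step. Name the quadrants $Q_{ab}$, with $a=1$ on $S$ and $b=1$ on $S'$. Put $\lambda_{ab}=\lambda(Q_{ab})$ and $\alpha=\lambda_{00}+\lambda_{01}$. Then $\lambda_{11}\ge q\lambda(C)$ and $\lambda_{10}\le\lambda_{01}$. Let $p$, $P_a$ and $R_b$ be the frequencies of positives in $C$, in the sides of $A$ and in the sides of $B$.

*Sizes.* By (3) with $j=0$, any cell $Q$ holds $\lesssim\lambda(Q)+1$ instances of a plausible sample. If $\lambda(Q)\ge\Lambda$, it holds $(1\pm\Lambda^{-1/3})\lambda(Q)$ instances, with frequency in $[\eta/4,1-\eta/4]$.

Some plausible sample has $G(A)>\tau$, so $\lambda(C)\gtrsim\tau$. If $n_0,n_1$ are the sizes of the sides, the Pinsker and chi-square bounds on relative entropy give

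$$G(A)=\sum_an_a\mathrm{KL}(P_a\|p)\asymp\sum_an_a(P_a-p)^2\le\min(n_0,n_1).\tag{5}$$

Hence both sides of $A$ have $\lambda\gtrsim\tau$, and the same holds for $B$. Their frequencies stay in $[\eta/8,1-\eta/8]$ under all the changes made below.

*The gains are close.* The samples witnessing the two candidacies rank $A$ and $B$ differently. So one of them, say $\nu$, ranks them differently from $N$. Multiply $\nu$ by the ratio of the times $t'$ associated with $N$ and $\nu$, and call the result $\tilde\nu$. This preserves frequencies and the ranking. By (3) with $j=i$ and $j=0$,

$$|\tilde\nu(Z)-N(Z)|\lesssim\varepsilon\sqrt{\lambda(Z)}+1.\tag{6}$$

The derivatives of $G(A)$ in the two counts of side $a$ are $\ln(P_a/p)$ and $\ln((1-P_a)/(1-p))$. Their magnitudes are $\lesssim|P_a-p|$. By (5) and (6), passing from $N$ to $\tilde\nu$ changes either gain $G$ by $\lesssim\varepsilon\sqrt G+\varepsilon^2$. The same estimate holds for the other witness, so both gains are at least $\tau/2$ in $N$.

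From now on, unmarked quantities refer to $N$. Put $g=G(A)$ and $\gamma=|P_0-p|$. The change of ranking and (5) give

$$|\Delta|\lesssim\varepsilon\sqrt g,\qquad g\asymp\alpha\gamma^2,\qquad g\ge\tau/2.\tag{7}$$

*Case 1: $|P_0-R_b|\sqrt{\lambda_{0b}}\ge\kappa\sqrt g$ for some $b$.* Then $\lambda_{0b}\ge\kappa^2g$, so $Q_{0b}$ is thick. The derivative of $\Delta$ in its positive count is $\ln(P_0/R_b)$. A permitted change moves each of $P_0$ and $R_b$ by $\lesssim K\varepsilon/\sqrt{\lambda_{0b}}$, and hence by less than $|P_0-R_b|/4$. So $\Delta$ can be moved by at least $K\varepsilon\kappa\sqrt g/2$ in either direction. By (7), the step is fragile.

*Reduction of the remaining cases.* Suppose that Case 1 fails, and choose $b$ with $\lambda_{0b}\ge\alpha/2$. Then $|P_0-R_b|\lesssim\kappa\gamma$. Thus $R_{1-b}$ and $P_0$ lie on opposite sides of $p$, and $|P_0-R_{1-b}|\ge\gamma$. It follows that $\lambda_{0,1-b}\lesssim\kappa^2\alpha$.

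Let $\mathbf n$ and $\mathbf a$ be the class-count vectors of $C$ and $C\setminus S$. Let $\Gamma(\mathbf v)$ be the gain of splitting $\mathbf n$ into $\mathbf v$ and $\mathbf n-\mathbf v$. This function is convex, and $\Gamma(0)=0$.

Suppose that $b=1$. Then $\lambda(S')\ge(1+q/2)\alpha$. Scale the vector of $S'$ down to a vector $\mathbf a'$ of the same size as $\mathbf a$. The scaling factor is at most $1-q/4$, so convexity and (7) give $\Gamma(\mathbf a')\le(1-q/5)g$. But $\mathbf a$ and $\mathbf a'$ differ by $\lesssim\kappa\gamma\alpha$, and the gradient of $\Gamma$ between them has magnitude $\lesssim\gamma$. Hence $|g-\Gamma(\mathbf a')|\lesssim\kappa g$, a contradiction. Therefore $b=0$, and

$$|P_0-R_0|\lesssim\kappa\gamma,\qquad\lambda_{10}\le\lambda_{01}\lesssim\kappa^2\alpha.$$

Let $\mathbf u=(u_+,u_-)$ be the count vector of $Q_{01}$ minus that of $Q_{10}$, and put $\bar u=u_++u_-$. Then $\Delta=\Gamma(\mathbf a)-\Gamma(\mathbf a-\mathbf u)$. For $x\in[0,1]$, let $p_x$ and $r_x$ be the frequencies of $\mathbf a-x\mathbf u$ and of its complement in $\mathbf n$. Define

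$$\omega_x=\operatorname{logit}p_x-\operatorname{logit}r_x,\qquad\theta(y,z)=\int_0^1\operatorname{logit}^{-1}\bigl(w\operatorname{logit}y+(1-w)\operatorname{logit}z\bigr)\,dw.$$

The value $\theta(y,z)$ lies between $y$ and $z$. Both partial derivatives are positive and $\asymp1$ in the range considered. Also $\omega_x\theta(p_x,r_x)=\ln((1-r_x)/(1-p_x))$. Integrating the gradient of $\Gamma$ therefore gives

$$\Delta=\Phi\int_0^1\omega_x\,dx,\qquad\Phi=u_+-\bar u\bar\theta,\qquad\bar\theta=\frac{\int_0^1\omega_x\theta(p_x,r_x)\,dx}{\int_0^1\omega_x\,dx}.\tag{8}$$

Here $p_x$ lies between $P_0$ and $R_0$, while $r_x$ lies on the other side of $p$, at distance $\lesssim\gamma$. So $\omega_x$ has constant sign, $|\omega_x|\asymp\gamma$, and $|\theta(p_x,r_x)-p|\lesssim\gamma$.

Suppose that all the $p_x,r_x$ change by at most $\zeta\le\gamma/\Lambda$. Then $\omega_x$ keeps its sign and changes by a relative amount $\lesssim\zeta/\gamma$. Since the values being averaged span an interval of length $\lesssim\gamma$, the average $\bar\theta$ changes by $\lesssim\zeta$. Every change below has $\zeta\lesssim K\varepsilon/\sqrt\alpha$, which is small enough by (7). In particular, by (6), passing to $\tilde\nu$ changes $\bar\theta$ by $\lesssim\varepsilon/\sqrt\alpha$.

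*Case 2: $Q_{01}$ is thick.* We have $|\bar u|\lesssim\lambda_{01}$. By (6), passing to $\tilde\nu$ changes $\Phi$ by $\lesssim\varepsilon\sqrt{\lambda_{01}}$. Since the ranking changes, $|\Phi|\lesssim\varepsilon\sqrt{\lambda_{01}}$.

Add $z$ to the positive count of $Q_{01}$, and let $\bar\theta'$ be the new average. Then $\Phi$ changes by $z(1-\bar\theta')-\bar u(\bar\theta'-\bar\theta)$. The first term has magnitude $\gtrsim|z|$, and the second has magnitude $\lesssim\lambda_{01}|z|/\alpha\lesssim\kappa^2|z|$. The choices $z=\pm K\varepsilon\sqrt{\lambda_{01}}$ thus give both signs.

*Case 3: $Q_{01}$ is thin.* Then $Q_{10}$ is thin too. So $N$ and the unscaled $\nu$ have the same $\mathbf u$, whose entries have magnitude $\lesssim\varepsilon^{-2}$. Their rankings differ, so (8) shows that $\bar u\ne0$ and that $u_+/\bar u$ lies between their two values of $\bar\theta$. Thus $|\bar\theta-u_+/\bar u|\lesssim\varepsilon/\sqrt\alpha$.

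Add $\pm K\varepsilon\sqrt{\lambda_{00}}$ to the positive count of the thick quadrant $Q_{00}$. This preserves $\mathbf u$ and $P_1$, and moves $\theta(P_0,P_1)$ by $\gtrsim K\varepsilon/\sqrt\alpha$ in the corresponding direction. Both before and after the change,

$$|\bar\theta-\theta(P_0,P_1)|\lesssim\varepsilon^{-2}/\alpha\le\varepsilon/\sqrt\alpha,$$

because $\alpha\ge\Lambda^{6L}$. So $\bar\theta$ can be placed on either side of $u_+/\bar u$, and the step is fragile. ■

**LEMMA 7** *Fix a path $P$ and $i<L$. Condition on all arrivals up to $s_i$, and on the arrivals in $U_i(P)$ up to $t$. Then at least $r$ steps of $P$ are $(i+1)$-fragile with probability at most $d^{-7r}$.*

**Proof:** Fix a step $C_{j-1}\supset C_j$, an attribute $B$ and an $(i+1)$-thick quadrant $Q\subset C_{j-1}\setminus C_j$. We have $\varepsilon_i^2\lambda(Q)\ge\Lambda^2$, whereas $\varepsilon_i^2\lambda(U_i(P))\le2d^3$. So the number of positive arrivals in $Q\setminus U_i(P)$ during $(s_i,t]$ is Poisson with mean at least $\eta\varepsilon_i^2\lambda(Q)/2$. Condition on all other arrivals.

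As a function of the positive count $z$ of $Q$, the difference $\Delta$ has a derivative of the form

$$\ln\frac{z+a_+}{z+a_++a_-}-\ln\frac{z+b_+}{z+b_++b_-}.$$

Its sign is that of $(z+a_+)b_--(z+b_+)a_-$, which is linear in $z$. Hence $\Delta$ is constant or has at most two zeros. Fragility through $B$ and $Q$ therefore confines $z$ to at most $6K\varepsilon_{i+1}\sqrt{\lambda(Q)}$ integers, which have probability $\lesssim K/\Lambda$.

Sum over the at most $2d$ choices of $B$ and $Q$. Step $j$ is fragile with probability at most $d^{-8}$, even given the whole sample in $C_j$. That sample determines the fragility of all later steps. So any $r$ specified steps are all fragile with probability at most $d^{-8r}$, and there are at most $d^r$ ways to specify them. ■

**LEMMA 8** *The paths that are $L$-candidates at some time in $J$ have expected total mass $O(d^4)$.*

**Proof:** First fix $t\in J$. Let $r_i$ be the number of $i$-covered steps of an $L$-candidate. Those with $r_L=0$ have mass at most $5d$. If $r_L\ge1$, some $i<L$ has $r_{i+1}\ge1$ and $r_i\le2r_{i+1}$, since otherwise $r_0>2^L>h$.

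On $\mathcal G$, Lemma 6 shows that such a path has, for some $r\ge1$, at most $2r$ steps that are $i$-covered and at least $r$ that are $(i+1)$-fragile. The information conditioned on in Lemma 7 determines both $i$-candidacy and $r_i$. By Lemmas 5 and 7, and by (4) outside $\mathcal G$, the expected mass of the $L$-candidates at time $t$ is at most

$$1+5d+L\sum_{r\ge1}d^{-7r}\sum_{r'=0}^{2r}5d^{2r'+1}=O(d).\tag{9}$$

As $t$ varies, the $L$-candidacy of $P$ changes only at arrivals in $U_L(P)$. If $P$ is ever a candidate, it is one at the end of $J$ or just before such an arrival. The expected number of arrivals in $U_L(P)$ that find $P$ a candidate is

$$\mu(U_L(P))\int_J\Pr(P\text{ is an }L\text{-candidate at }t)\,dt.$$

Now $\mu(U_L(P))\,|J|\le2d^3$. Multiply by $\mu(P)$, sum over $P$, and apply (9). ■

Table 1 presents the method. It keeps every node that it creates, and brings a displaced node up to date only when the node returns to the tree. Alternative subtrees have been kept before (Hulten et al., 2001; Schelter et al., 2021), and revision has been postponed before (Kalles and Morris, 1996; Wang et al., 2025). The contribution here is the bound.

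*Table 1.* Description of the method.

```
Each node keeps a list of instances, their class counts for each
attribute value, and a position in its parent's list.
The root reads from the stream.

algorithm insert(instance)
    append the instance to the stream
    refresh(root)

algorithm refresh(node)
    read the unread part of the parent's list
    append the instances that belong to the node; update its counts
    if nothing was appended then return
    select the node's test, or make it a leaf, by the batch rule
    if a test was selected then
        create the two children for that test if they do not exist
        refresh both; keep the children of other tests unchanged
```

**Proof of Theorem 2:** The descendants of a node change only through calls from that node. By induction, following the selected tests from a refreshed node gives the batch subtree for its list. This proves compatibility.

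Every call reads at least one new entry, and a node reads each entry of its parent's list at most once. A node has at most $2d$ children. So, apart from $O(d)$ per instance at the root, the time is $O(d^2)$ times the sum, over all paths, of the size of the cell when it was last an internal node.

Consider the paths that are internal nodes during a period $J$. On $\mathcal G$, each is an $L$-candidate at that moment. It also holds more than $\tau$ instances, so (3) bounds its size by $\lesssim s\mu(P)$. By Lemma 8, their expected total size is $\lesssim s$. Outside $\mathcal G$, Cauchy–Schwarz and (4) give a contribution $O(s)$.

Cover $[1,2n]$ by consecutive periods. Their starting times sum to at most $4n\Lambda^{2L}$, so their expected cost is $\lesssim n\Lambda^{2L}$.

Finally, any $m$ instances are processed in time $O(m^2d^2)$. Thus the interval $[0,1]$ contributes $O(d^2)$ in expectation. So does the event that fewer than $n$ instances arrive by time $2n$, which has probability $e^{-\Omega(n)}$. Since $\Lambda^L=D^{O(\log2h)}$, the theorem follows. ■

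## 5. Discussion

Theorem 1 confirms the concern of Kalles and Morris (1996) about persistent near ties, and shows that it is not specific to ID5R. Under SETH, sharper stability margins and cheaper restructuring cannot remove the quadratic cost.

An independent sequence is a random ordering of its own instances. The bound therefore also applies to randomly ordered training sets. Read backwards, the sequence consists of uniformly random deletions. So the bound applies to the total time for training followed by exact unlearning as well.

Part of the argument needs no complexity hypothesis. Lemma 4 gives $n^{1-\gamma}$ different nodes, each holding at least $n/3$ instances, with only polylogarithmically many attributes. The method of Table 1 thus takes nearly quadratic time on these distributions, and the threshold cannot be dropped from Theorem 2.

Several questions remain. For fixed $\eta>0$, thresholds between $d^{1/12}$ and $d^{\Theta(\log d)}$ are not covered. The quasi-polynomial factor comes from the $L$ time scales in Lemma 8, and it may be possible to make it polynomial. Theorem 2 does not treat noiseless labels, numeric attributes or more than two classes. Its constants are large, and its memory is bounded only by its running time. No experiments were conducted, and no claim is made about the thresholds used in practice.

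## 6. Conclusion

On independent, noisy two-class data with binary attributes, the stopping rule governs the cost of ID3-compatibility. With a small threshold the total time is nearly quadratic in the number of instances, unless SETH fails. With a sufficiently large threshold, which does not depend on the number of instances, the expected time is linear in that number and quasi-polynomial in the number of attributes.

## Notes

1. A gain is a linear form in a bounded number of logarithms of integers at most $n$. For integer $\tau$, the bounds of Baker (1975, Chapter 3) allow each comparison to be made exactly in time polylogarithmic in $n$. The convention hides at most such a factor.
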